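# Maximizing Non-monotone Submodular Functions by Evolutionary Algorithms: One Individual Can Beat the Pareto Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Yu, Tang, Yao and Zhou proved that the multi-objective evolutionary algorithm GSEMO-C approximates unconstrained submodular maximization within nearly $1/3$. Under a size constraint, their guarantee requires approximate monotonicity. The GSEMO-C adds two devices to the (1+1)-EA: a population of trade-off solutions and a complement operator. We ask whether these devices help on non-monotone functions, and find that neither is needed and that the population can be very harmful.

Without constraints, the plain (1+1)-EA has an expected approximation ratio above $0.336$ after only $n$ iterations. Under a size constraint $k$, with no monotonicity assumption, its expected ratio is at least $0.15$ for every $k$, and at least $1/4-o(1)$ for $k=o(n)$. In contrast, there are size-constrained instances on which the GSEMO-C, with probability $1-o(1)$, stays at ratio $O((\log k)^8/k)$ for superpolynomial time. This is tight up to the logarithmic factor.

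## 1 Introduction

Evolutionary algorithms (EAs) search by random variation and selection, using little knowledge of the problem. Their theory began with simple pseudo-Boolean functions [4], moved on to individual combinatorial problems [13], and now covers whole problem classes. Submodular maximization is a central example. Friedrich and Neumann [11] showed that the GSEMO, which treats the size of a solution as a second objective, reaches the ratio $1-1/e$ for monotone submodular functions under a size constraint.

Non-monotone functions are harder, because their local optima can be arbitrarily poor. Without constraints, a local optimum or its complement is a $1/3$-approximation [8]. Qian et al. [15] therefore added a complement operator to the GSEMO. The resulting GSEMO-C reaches the ratio $1/3-\epsilon/n$ in $O(\frac1\epsilon n^4\log n)$ expected time. Friedrich et al. [10] obtained the same ratio in $O(\frac1\epsilon n^3\log\frac n\epsilon+n^\beta)$ expected time, using a heavy-tailed mutation with parameter $\beta>1$ that occasionally flips all bits.

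Under a size constraint, the guarantees we know for standard EAs need extra structure. The function must be symmetric [11], close to monotone [5, 15], or a monotone function minus a modular one [14].

Qian et al. close by asking whether the (1+1)-EA can also give good guarantees. We ask the reverse question as well: *on non-monotone submodular functions, can the multi-objective population make an EA worse?* Additional objectives are known to hurt on some artificial plateau functions [1], but in submodular maximization they are regarded as the source of the good guarantees. Our main results, for sufficiently large $n$, are as follows.

- Without constraints, the (1+1)-EA with mutation rate $1/n$ has an expected ratio greater than $0.336$ after $n$ iterations (**Theorem 1**). This exceeds the ratio $1/3$ of [10, 15], in linear time and without complements.
- With a size constraint $k$, the same algorithm has an expected ratio of at least $\max\{0.15,\ 1/4-O(k/n)\}$ after $O(n\log n+n^2/k)$ iterations, for every non-negative submodular function (**Theorem 2**).
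- With a size constraint, the GSEMO-C can stay at ratio $O((\log k)^8/k)$ for superpolynomial time with probability $1-o(1)$ (**Theorem 3**). Starting from the empty set and discarding infeasible solutions does not restore a constant ratio (**Theorem 4**).

These results advance what is known about standard EAs, but they do not beat problem-specific algorithms. Those achieve $1/2$ without constraints [3] and at least $0.401$ with a size constraint [2].

Our positive results study the path of the search rather than its final local optimum. They borrow an idea from the measured continuous greedy and random greedy algorithms [9, 7]: if no element enters the solution quickly, the optimum remains valuable for a while. The same kind of differential inequality that gives our $1/4$ appears in Du's analysis of a Frank–Wolfe method [6]. To pass $1/3$, we show that each gain in fitness also replenishes a second potential, and that rejected multi-bit mutations protect this potential.

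Sections 2 and 3 define the problems and the algorithms. Section 4 analyzes the (1+1)-EA, Section 5 analyzes the GSEMO-C, and Section 6 concludes.

## 2 Problem Classes

Let $V$ be a set of $n$ elements. We identify subsets of $V$ with bit strings. We write $f(v\mid X)=f(X\cup\{v\})-f(X)$ and $x_+=\max\{x,0\}$. A function $f$ is *submodular* if $f(v\mid X)\ge f(v\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$.

**Definition 1 (Submodular Maximization without Constraints).** Given a submodular $f:2^V\to\mathbb R_{\ge0}$, maximize $f(X)$ over all $X\subseteq V$.

**Definition 2 (Submodular Maximization with a Size Constraint).** Given a submodular $f:2^V\to\mathbb R_{\ge0}$ and $1\le k<n$, maximize $f(X)$ subject to $|X|\le k$.

In both cases, $O$ is a fixed optimal solution and $\mathrm{OPT}=f(O)$. All asymptotic estimates are for $n\to\infty$ and are uniform in $f$.

We use the sampling inequalities of Feige et al. [8], in a form that allows dependence between elements.

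**Lemma 1.** Let $g$ be submodular on the subsets of $A$, and let a random set $R\subseteq A$ contain each element with probability $p$. Then $\mathbb E g(R)\ge(1-p)g(\emptyset)+p\,g(A)$.

Consequently, let $A\subseteq S$ and $B\cap S=\emptyset$. If $R\subseteq A$ and $R'\subseteq B$ are independent of each other, with inclusion probabilities $p$ and $p'$, then
$$\mathbb E f((S\setminus R)\cup R')\ge(1-p)(1-p')f(S)+p(1-p')f(S\setminus A)+(1-p)p'f(S\cup B).\tag{1}$$

*Proof.* Order $A$ as $v_1,v_2,\ldots$ and take expectations in
$$g(R)\ge g(\emptyset)+\sum_{v_i\in R}g(v_i\mid\{v_1,\ldots,v_{i-1}\}).$$
For (1), apply this once to $R$ and once to $R'$, and drop one non-negative term. $\square$

## 3 Evolutionary Algorithms

Both algorithms use *standard mutation*, which flips each bit independently with probability $1/n$. The probability of flipping one specified bit and nothing else is
$$p_1=\tfrac1n\left(1-\tfrac1n\right)^{n-1}\ge\tfrac1{en}.$$

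**Algorithm 1 ((1+1)-EA).** Choose $X$ uniformly at random, and repeat:

1. Create $Y$ by mutating $X$.
2. Replace $X$ by $Y$ if the fitness of $Y$ is at least that of $X$.

The fitness of a feasible set $X$ is $f(X)$. The fitness of an infeasible set is $k-|X|<0$.

**Algorithm 2 (GSEMO-C [15]).** Say that $X$ *weakly dominates* $Y$ if $f(X)\ge f(Y)$ and $|X|\le|Y|$. It *dominates* $Y$ if, in addition, one inequality is strict. Start with a population $P$ containing one uniformly random set, and repeat:

1. Choose a member of $P$ uniformly at random and mutate it, obtaining the offspring $X'$.
2. For $Y=X'$ and then $Y=V\setminus X'$: if no member dominates $Y$, remove all members that $Y$ weakly dominates and insert $Y$.

The output is the best feasible member. The GSEMO is the same algorithm without the complement. In both, the members have distinct sizes, and their values increase strictly with size.

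## 4 Analysis of the (1+1)-EA

### 4.1 Without Constraints

We first consider Definition 1. For $\mu\in[0,1]$, let
$$\gamma=\gamma(\mu)=1-\frac{(\sqrt{e-1}-\sqrt\mu)^2}{e},\qquad 
\alpha=\frac54\exp\left(-\int_0^1\frac{2(\mu+\gamma)}{\gamma+2\mu(\mu+\gamma)}\,d\mu\right).$$

**Theorem 1.** For maximizing a non-negative submodular function without constraints, the solution $X$ of the (1+1)-EA after $n$ iterations satisfies $\mathbb Ef(X)\ge(\alpha-o(1))\,\mathrm{OPT}$. Moreover, $\alpha>0.336$.

The proof tracks $f$ together with
$$\Psi(X)=f(X\cap O)+f(X\cup O).$$
Call a bit of $X$ *wrong* if it differs from the corresponding bit of $O$, and *right* otherwise. Lemma 2 shows that correcting wrong bits raises $\Psi$ at least as much as it raises $f$.

**Lemma 2.** If $Y$ is obtained from $X$ by flipping only wrong bits, then $\Psi(Y)-\Psi(X)\ge(f(Y)-f(X))_+$.

*Proof.* It suffices to treat one flip.

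Adding $v\in O\setminus X$ changes $\Psi$ by $f(v\mid X\cap O)$. By submodularity, this is at least both $f(v\mid X)$ and $f(v\mid O\setminus\{v\})$. The latter is non-negative because $O$ is optimal.

Deleting $v\in X\setminus O$ changes $\Psi$ by $-f(v\mid (X\cup O)\setminus\{v\})$. This is at least both $-f(v\mid X\setminus\{v\})$ and $-f(v\mid O)\ge0$. $\square$

A mutation may flip right and wrong bits together, so that the right bits cancel the gain. However, right bits that do so are rejected when flipped on their own, and this protects $\Psi$. Lemma 3 quantifies the trade-off.

**Lemma 3.** Let $\mu\in[0,1]$, and let $D$ be the change of $f+\mu\Psi$ in one iteration started at $X$. Then, uniformly in $X$ and $\mu$,
$$n\,\mathbb ED\ge\gamma\Psi(X)-2(\mu+\gamma)f(X)-o(1)\,\mathrm{OPT}.$$

*Proof.* Put $p=1/n\le1/4$. First mutate the right bits of $X$, obtaining $X'$. Then mutate the wrong bits of $X$, obtaining the offspring $X''$. Define
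$$\kappa=f(X)-f(X'),\qquad \ell=\Psi(X)-\Psi(X'),\qquad g=f(X'')-f(X').$$
Lemma 2 gives $\ell\ge\kappa_+$ and $\Psi(X'')-\Psi(X')\ge g_+$. The offspring is accepted exactly when $g\ge\kappa$. Whether or not it is accepted,
$$D+\mu\ell\ \ge\ (g-\kappa)_++\mu\max\{g,\kappa,0\}\ \ge\ 0.\tag{2}$$

Let
$$G(X')=(1-p)\big[f(X'\cup(O\setminus X))+f(X'\setminus(X\setminus O))\big]-2f(X).$$
Three applications of (1) give
$$\mathbb E[g\mid X']\ge pG(X')+2p\kappa,\qquad \mathbb EG(X')\ge(1-p)^3\Psi(X)-2f(X),\qquad \mathbb E\ell\le p\Psi(X).\tag{3}$$
The lower bound on $\mathbb EG(X')$ also holds for $G(X)$.

Let $q$ be the probability that at least one wrong bit is flipped, and put $\nu=\min\{1+\mu,\ \mu/q\}$. If $q=0$, put $\nu=1+\mu$. We condition on $X'$ and distinguish two cases.

*Case $\kappa\le0$.* By (2), $D+\mu\ell\ge(1+\mu)g-\kappa$. Since $2p(1+\mu)\le1$, (3) yields
$$\mathbb E[D+\mu\ell\mid X']\ge(1+\mu)\,pG(X').$$
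The left side is non-negative, so it is also at least $\nu pG(X')$.

*Case $\kappa>0$.* Now (2) reads $D+\mu\ell\ge\mu\kappa+(1+\mu)(g-\kappa)_+$. Since $g=0$ when no wrong bit is flipped, we have $\mathbb E[(g-\kappa)_+\mid X']\ge\mathbb E[g\mid X']-q\kappa$. Hence
$$\mathbb E[D+\mu\ell\mid X']\ge\mu\kappa+\nu\,(pG(X')-q\kappa)\ge\nu pG(X').$$

Let $\pi=\Pr(X'=X)$. Use the factor $1+\mu$ when $X'=X$, and the factor $\nu$ otherwise. With $M=\nu+\pi(1+\mu-\nu)$, we get
$$\mathbb E[D+\mu\ell]\ge pM\big((1-p)^3\Psi(X)-2f(X)\big).\tag{4}$$

It remains to bound $M$. Put $E=(1-p)^{-n}=e+o(1)$ and $u=q/(1-q)$. Since $\pi(1-q)=1/E$, we have $\pi=(1+u)/E$. Either $M=1+\mu$, or
$$1+\mu-M=\frac{(E-1-u)(1-\mu/u)}{E}\le\frac{(\sqrt{E-1}-\sqrt\mu)^2}{E},$$
where we used $u+\mu(E-1)/u\ge2\sqrt{\mu(E-1)}$. Thus $M\ge\mu+\gamma-o(1)$.

The left side of (4) is non-negative, so $M$ may be replaced there by any smaller non-negative number. Subtracting $\mu\mathbb E\ell\le p\mu\Psi(X)$ and using $\Psi\le2\,\mathrm{OPT}$ proves the lemma. $\square$

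The idea of the proof of Theorem 1 is to shift weight gradually from $\Psi$ to $f$, at the speed that Lemma 3 pays for.

**Proof of Theorem 1.** Let $\mu(\tau)$ solve
$$\mu'=-\big(\gamma+2\mu(\mu+\gamma)\big),\qquad\mu(0)=1,$$
up to the time $\tau^*$ at which it reaches $0$. Since $\gamma\ge(1+1.6\mu)/e$, we have $|\mu'|\ge(1+1.8\mu)^2/e$. Therefore $\tau^*\le e/2.8<1$.

Define $a(\tau)$ by $a'=2(\mu+\gamma)a$ and $a(\tau^*)=1$. Then $(a\mu)'=-\gamma a$ and $\frac54a(0)=\alpha$. With $X_t$ the solution after $t$ iterations, put
$$U_t=a(t/n)\big(f(X_t)+\mu(t/n)\Psi(X_t)\big).$$

Advancing the coefficients from $t/n$ to $(t+1)/n$ changes this quantity by
$$\frac an\big(2(\mu+\gamma)f(X_t)-\gamma\Psi(X_t)\big)+o(1/n)\,\mathrm{OPT}.$$
The error is uniform, because the derivatives are continuous on $[0,\tau^*]$. By Lemma 3, the next iteration compensates for this change in expectation. Thus $\mathbb EU_{t+1}\ge\mathbb EU_t-o(1/n)\,\mathrm{OPT}$ as long as $t+1\le\tau^*n$.

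By (1), $\mathbb Ef(X_0)\ge\mathrm{OPT}/4$ and $\mathbb E\Psi(X_0)\ge\mathrm{OPT}$. Hence $\mathbb EU_0\ge\alpha\,\mathrm{OPT}$. At $t=\lfloor\tau^*n\rfloor$ we have $U_t=f(X_t)+o(1)\,\mathrm{OPT}$, and $f(X_t)$ never decreases afterwards. This proves the guarantee.

Finally we estimate $\alpha$. On $[0,1]$, the polynomial $(\sqrt{e-1}-x)^2(1+12x^2)$ is largest at $x=0.584\ldots$, where it is less than $2.70<e$. So $\gamma\ge12\mu/(1+12\mu)$, which gives $(\mu+\gamma)/\gamma\le\mu+\frac{13}{12}$. The integral defining $\alpha$ is therefore at most
$$\int_0^1\frac{2(\mu+\frac{13}{12})}{1+2\mu(\mu+\frac{13}{12})}\,d\mu=\frac12\ln\frac{31}6+\frac{13}{\sqrt{119}}\arctan\frac{\sqrt{119}}{25}<1.312.$$
Thus $\alpha>\frac54e^{-1.312}>0.336$. $\square$

Note that Theorem 1 bounds an expected value, whereas [10, 15] bound an expected running time. Since $f\le\mathrm{OPT}$, a run exceeds $0.336\,\mathrm{OPT}$ with probability $\Omega(1)$. Restarts then give a direct comparison.

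**Corollary 1.** For sufficiently large $n$, the (1+1)-EA restarted every $n$ iterations finds a solution of value at least $0.336\,\mathrm{OPT}$ in $O(n)$ expected running time.

### 4.2 With a Size Constraint

We next consider Definition 2. An infeasible solution is counted as having value $0$.

**Theorem 2.** For maximizing a non-negative submodular function with a size constraint $k$, and sufficiently large $n$, the solution $X$ of the (1+1)-EA after $\lceil2en\ln n\rceil+\lceil en^2/k\rceil$ iterations satisfies
$$\mathbb Ef(X)\ge\max\{0.15,\ 1/4-O(k/n)\}\cdot\mathrm{OPT}.$$
The same holds if the algorithm starts from $\emptyset$.

Here the second potential is
$$\Phi(X)=\min_{Y\subseteq X}f(O\cup Y).$$
It is non-increasing in $X$, lies in $[0,\mathrm{OPT}]$, and is at most $f(X\cup O)$. It is also submodular, as one sees by taking the union and the intersection of two minimizers.

Lemma 4 shows that a single rate $r$ governs both the decay of $\Phi$ and the growth of $f$.

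**Lemma 4.** Let $X$ be feasible, and let $X^+$ be the next solution. Let $r=r(X)$ be the probability that the mutation adds a given element outside $X$ and produces a feasible offspring. Then $k/(en^2)\le r\le1/n$, and
$$\mathbb E\Phi(X^+)\ge(1-r)\Phi(X),\tag{5}$$
$$\mathbb Ef(X^+)-f(X)\ge\tfrac re\big(\Phi(X)-2f(X)\big),\tag{6}$$
$$\mathbb Ef(X^+)-f(X)\ge r\big(\Phi(X)-2f(X)-O(k/n)\,\mathrm{OPT}\big).\tag{7}$$

*Proof.* By symmetry, $r$ does not depend on the given element. If $|X|<k$, then $1/(en)\le r\le1/n$. If $|X|=k$, a deletion is also needed, and $k/(en^2)\le r\le k/n^2$.

For (5), let $R$ be the set of added elements if the offspring is feasible, and $\emptyset$ otherwise. Then $\Phi(X^+)\ge\Phi(X\cup R)$, and Lemma 1 applies.

For (6) and (7), note that the gain of an iteration is the positive part of the change offered by a feasible offspring. We may therefore bound it from below by summing signed changes over any family of feasible mutations. Submodularity gives
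$$\sum_{v\in O\setminus X}f(v\mid X)\ge\Phi(X)-f(X),\qquad\sum_{u\in X}f(u\mid X\setminus\{u\})\le f(X).\tag{8}$$

If $|X|<k$, the single additions of elements of $O\setminus X$ give (6). If $|X|=k$, consider the swaps of some $u\in X$ for some $v\in O\setminus X$. Each has probability at least $1/(en^2)$ and changes $f$ by at least $f(v\mid X)-f(u\mid X\setminus\{u\})$. By (8), these changes sum to at least $k(\Phi(X)-2f(X))$. This again gives (6).

Inequality (7) is trivial if $O\subseteq X$. Otherwise, for $v\in O\setminus X$, let $\mathcal E_v$ be the event that the offspring is feasible and $v$ is the only flipped element of $O\setminus X$. These events are disjoint and have a common probability $r'$. Forbidding additions only helps feasibility, so $(1-k/n)r\le r'\le r$.

Condition on $\mathcal E_v$, and let $R$ now be the set of deleted elements. Each element of $X$ lies in $R$ with a common probability $\delta$. We claim that $k\delta\le1+ek/n$.

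- If $|X|<k$, then given the flips in $O\setminus X$, feasibility has probability at least $1/e$. So $\delta\le e/n$.
- If $|X|=k$, that probability is at least $k/(en)$. From $|R|\le1+\binom{|R|}2$ we get $k\delta\le1+\frac{k^2}{2n^2}\cdot\frac{en}k$.

Given $R$ as well, feasibility is an upper bound on the number of further additions. So the elements outside $X\cup O$ are added with a common probability of at most $1/n$. By Lemma 1 and submodularity, the offspring has conditional expected value at least
$$(1-1/n)\big((1-\delta)f(X)+f(v\mid X)\big).$$
Summing over $v$ and using (8), the expected gain is at least
$$r'\big[(1-1/n)(\Phi(X)-f(X))-k(\delta+1/n)f(X)\big].$$
Since $f(X)$ and $\Phi(X)$ lie in $[0,\mathrm{OPT}]$, this implies (7). $\square$

The rate $r$ depends on the current solution, so we use it as the clock.

**Proof of Theorem 2.** We divide the run into two phases, before and after the first feasible solution.

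In phase (1), the size $s$ never increases, and it decreases with probability at least $s/(en)$. The phase therefore lasts longer than $\lceil2en\ln n\rceil$ iterations with probability at most $n(1-\frac1{en})^{2en\ln n}\le1/n$.

Phase (1) does not depend on $f$. Given its size $\rho n$, the first feasible solution $X_0$ is thus uniformly distributed. Conditionally on $\rho$, we have
$$\mathbb E\Phi(X_0)\ge(1-\rho)\,\mathrm{OPT},\qquad\mathbb Ef(X_0)\ge\rho(1-\rho)\,\mathrm{OPT}.\tag{9}$$
The first bound is Lemma 1, and so is the second if $O=\emptyset$. Otherwise, condition on $|X_0\cap O|$, apply (1) with $S=O$, and average. The coefficient of $\mathrm{OPT}$ is then $\Pr(u\in X_0,\,v\notin X_0)\ge\rho(1-\rho)$, where $u\in O$ and $v\notin O$.

For phase (2), let $\theta\in\{1/e,1\}$ and
$$a(\sigma)=e^{-2\theta\sigma},\qquad b(\sigma)=\theta\,\frac{e^{-\sigma}-e^{-2\theta\sigma}}{2\theta-1}.$$
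These functions are non-negative for $\sigma\ge0$, and they satisfy $a'=-2\theta a$ and $b'=\theta a-b$.

Fix $\sigma_0\le1$, put $\sigma_{t+1}=\sigma_t-r(X_t)$, and stop when $\sigma_t<1/n$. This takes at most $\lceil en^2/k\rceil$ iterations. Let
$$U_t=a(\sigma_t)f(X_t)+b(\sigma_t)\Phi(X_t).$$
Use (5) with (6) if $\theta=1/e$, and with (7) if $\theta=1$. The first-order terms cancel, so the conditional expected change of $U_t$ is at least $-O(\eta\,r(X_t))\,\mathrm{OPT}$. Here $\eta=1/n$ in the first case and $\eta=k/n$ in the second.

The rates sum to at most $1$, and at the stopping time $U_t\le f(X_t)+O(1/n)\,\mathrm{OPT}$. By (9), the expected final value is at least
$$\Big(\mathbb E\big[(1-\rho)\big(b(\sigma_0)+\rho\,a(\sigma_0)\big)\big]-O(\eta)\Big)\mathrm{OPT}.$$

For $\theta=1$ and $\sigma_0=\ln2$, we have $b(\sigma_0)=1/4$. Since $\rho\le k/n$, the ratio is at least $1/4-O(k/n)$.

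For $\theta=1/e$ and $\sigma_0=1$, we have $a(\sigma_0)>0.479$ and $b(\sigma_0)>0.154$. Now $(1-\rho)(0.154+0.479\rho)\ge0.154$ for $\rho\le2/3$, and $\rho>2/3$ has exponentially small probability. The ratio is therefore at least $0.154-o(1)$. $\square$

Note that local search was known to give nearly $1/4$ when it is run a second time, with the first local optimum removed from the ground set [12]. For $k=o(n)$, Theorem 2 obtains this ratio from one unmodified run.

## 5 Analysis of the GSEMO-C

We now show that the GSEMO-C has no guarantee like Theorem 2.

### 5.1 From a Random Solution

**Theorem 3.** Let $w$ and $k$ be integers with $\ln^8n\le w\le k\le n^{1/20}$. There is a non-negative submodular function such that, with probability $1-o(1)$, every solution of size at most $k$ generated by the GSEMO-C in its first $2^w$ iterations has value at most $\frac{w+1}k\,\mathrm{OPT}$. The same holds for the GSEMO.

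Partition $V$ into a set $A$ of $k$ elements, one element $v^*$, and a set $Z$ of $m=n-k-1$ elements. For a solution $X$, write
$$a=|X\cap A|,\qquad b=|X\cap\{v^*\}|,\qquad z=|X\cap Z|.$$
Let $z_0=\lceil n^{1/5}\rceil$, $y(z)=\min\{z/z_0,1\}$ and $h(z)=\min\{y(z),\,3(m-z)/m\}$. Define
$$f(X)=a(1-b)+wb+3k(k-a)\,y(z)+9k^2h(z).$$

The first two terms are the folklore bad example for the greedy algorithm: $v^*$ is the best single element, but it makes $A$ worthless. The third term drives $A$ out of large solutions. The fourth keeps complements from interfering. Call $X$ a *decoy* if $a=0$ and $b=1$.

**Lemma 5.** For sufficiently large $n$, the following hold.

1. The function $f$ is non-negative and submodular, and $\mathrm{OPT}\ge k$. Every feasible set with $a<w$ has value at most $w+1$.
2. Sets with $z_0\le z\le2m/3$ have value at least $9k^2$, and among them a smaller $a$ gives a strictly larger value. Sets with $z\ge5m/6$ have value less than $9k^2$.
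3. A decoy of size $s\le m/2$ has value $w+12k^2y(s-1)$. This exceeds the value of every non-decoy of size $s$ with $a<w$. The maximum of $f$ over all sets is $w+12k^2$, and only decoys attain it.

*Proof.* The functions $y$ and $h$ are concave and non-negative, and $y$ is non-decreasing. Hence each term of $f$ is non-negative and has non-increasing marginal values. Also $f(A)=k$. On feasible sets, the last two terms total at most $12k^3/z_0\le1$. This proves item 1.

Item 2 follows because the first two terms total at most $k$, while $h=1$ on $[z_0,2m/3]$ and $h\le1/2$ for $z\ge5m/6$.

For item 3, a set of size $s$ with $b=0$ and $a<w$ has value at most $w-1+12k^2(y(s-1)+1/z_0)$. A set with $b=1$ and $a\ge1$ has value at most $w+(12k^2-3k)y(s-1)$, and here $y(s-1)>0$. Both values are below that of the decoy. The claim about the maximum follows from $y,h\le1$. $\square$

The intuition is that the small members of the population acquire $v^*$ long before they become feasible. When the smallest member loses $v^*$, its parent survives in the population. A descendant of that parent then catches up and eliminates the mutant, before the mutant can collect many elements of $A$.

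**Proof of Theorem 3.** We declare several *failures*, of total probability $o(1)$, and stop the process at the first failure or after $2^w$ iterations. By Lemma 5(1), it suffices to show that all feasible solutions generated before then have $a<w$.

We repeatedly use the following comparison. Suppose that in every iteration, the conditional probability of one event is at most $\lambda$ times that of another. Then the same inequality holds for their expected numbers of occurrences up to any stopping time.

*Preliminary failures.* It is a failure if the initial solution has $z\notin[m/3,2m/3]$. It is also a failure if some mutation flips at least $w/2$ bits. These events have probabilities $e^{-\Omega(n)}$ and at most $2^w/\lceil w/2\rceil!=o(1)$.

The population always contains a solution weakly dominating the initial one. By Lemma 5(2), no member ever has $z\ge5m/6$. Every generated complement therefore has size greater than $n/7$.

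Call the smallest member the *leader*, and let $s$ be its size. This size never increases. A *step* is an iteration that selects the leader, deletes one element and flips nothing else. It has probability $sp_1/|P|$.

Let $s_0=n^{0.3}$. While $1\le s\le s_0$, it is a failure if a parent $X$ with $|X|\le2s_0$ is mutated in two or more positions of $X\cup A\cup\{v^*\}$. In one iteration, this has probability at most $2s_0(3s_0/n)^2/|P|$. Comparing with steps, separately for each value of $s$, bounds its total probability by
$$\sum_{1\le s\le s_0}\frac{18s_0^3}{n^2}\cdot\frac{en}s=o(1).$$
So once $s\le s_0$, the value $s$ decreases only through steps. When $s\le s_0$ first holds, we have $s\ge s_0/2$. We divide the rest of the run into four phases.

*Phase (1): the leader loses $A$.* This phase ends when $s=s_1:=\lfloor n^{0.24}\rfloor$.

A step deletes a uniformly random element, and so it preserves the leader's ratio $a/s$ in expectation. Otherwise the leader can only be replaced by an equally large solution of at least the same value. By Lemma 5(2), this does not increase $a$.

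Hence $a/s$, set to zero upon failure, is a supermartingale. The probability that the phase ends with $a\ge1$ is at most $2ks_1/s_0=o(1)$. We declare this a failure.

*Phase (2): a decoy reaches the leader.* The leader keeps $a=0$ while $s\ge2z_0$. The phase ends when the leader is a decoy, or when it is selected and only $v^*$ is added. The latter has probability $p_1/|P|$ in each iteration.

The probability that $s$ falls to $2z_0$ first is at most
$$\prod_{s=2z_0+1}^{s_1}\frac s{s+1}=o(1),$$
and we declare this a failure. No feasible solution has been generated so far.

The decoy obtained maximizes $f$, so it eliminates all larger members. Thus $P$ consists of this decoy and possibly a subset of $Z$ with one element fewer.

*Phase (3): the decoys keep up.* Let $d$ be the size of the smallest decoy in $P$. The phase ends when $d=\lfloor w/2\rfloor$. We maintain the following invariant.

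> **(I)** The members of size at least $d$ are exactly one decoy of each size $d,\ldots,\max\{d,z_0+1\}$. All smaller members have $b=0$ and $a<w/2$.

An *excursion* is a maximal period during which $d>s$. At its start, $d-s=1$ and all members have $a=0$. Every excursion, except possibly the first, starts with a step that deletes $v^*$. A step from size $s$ does so with probability at most $1/s$. The expected number of excursions is therefore $O(\log n)$.

During an excursion, a *move* is one of the following two events:

- a step, which has probability $sp_1/|P|$ and increases $d-s$ by one;
- the deletion of a single element of $Z$ from the smallest decoy, with no other flip, which has probability $(d-1)p_1/|P|$ and decreases $d-s$ by one.

Let $T=\lceil\ln^3n\rceil$. We declare three more failures:

- **(a)** an excursion has not ended after $T$ moves;
- **(b)** a member of size less than $d$ is selected and $v^*$ is flipped;
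- **(c)** the number $N$ reaches $w/2$, where $N$ counts the iterations, over all excursions, in which a member of size at most $d$ is selected and loses an element of $Z$.

We first check that (I) holds until a failure. Under (I), every offspring has $a<w$. By Lemma 5(3), non-decoys of size at least $d$ are rejected, as are all complements. Smaller non-decoys eliminate no decoy.

A new solution of size less than $d$ that contains $v^*$ must have a decoy as its parent, since (b) has not occurred. That parent lost at most one element. So the new solution is a decoy of size $d-1$, and it is accepted. In particular, $d$ skips no value, and during an excursion $d-s$ changes only through moves.

To bound $a$, consider an excursion that starts with $d=d^*$. The minimum of $z$ over $P$ is initially $d^*-1$. It drops by at most one per iteration, and only in iterations counted by $N$. Indeed, an offspring of a decoy larger than $d$ still has $z\ge d-1$. Every member of size less than $d$ therefore has
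$$a\le(d^*-1)-(d^*-1-N)=N<w/2.$$
This proves (I).

We now bound the probabilities of the three failures. Since $d-1\ge s$ during an excursion, the gap $d-s$ is stochastically dominated, move by move, by a symmetric simple random walk started at $1$. Such a walk avoids $0$ for $T$ moves with probability $O(T^{-1/2})$. So (a) has probability $O(T^{-1/2}\log n)=o(1)$.

Before a failure, we have $d-s\le T$, and hence $s\ge1$ throughout the phase. The expected total number of moves is $O(T\log n)$. In each iteration of an excursion:

- a move has probability at least $(d-1)/(en|P|)$;
- event (b) has probability at most $T/(n|P|)$;
- $N$ increases with probability at most $(T+1)d/(n|P|)$.

By comparison, (b) has probability $O(T^2\log n/w)$, and $\mathbb EN=O(T^2\log n)$. Since $w\ge\ln^8n$, both (b) and (c) have probability $O(1/\log n)$.

*Phase (4): stagnation.* Now $P$ contains a decoy of every size from $\lfloor w/2\rfloor$ to $z_0+1$, and all other members are smaller. So all members have $a<w/2$, and all offspring have $a<w$. By Lemma 5(3), this description of $P$ is preserved by every iteration that flips fewer than $w/2$ bits.

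No part of the proof needs the complements to be generated, so it also covers the GSEMO. $\square$

Note that $k=\lfloor n^{1/20}\rfloor$ and $w=\lceil\ln^8n\rceil$ give the ratio $O((\log k)^8/k)$ for superpolynomial time. On the same instance, the (1+1)-EA has expected ratio at least $1/4-o(1)$ after $O(n^2)$ iterations. Taking $w=\lceil k^\epsilon\rceil$ instead, for fixed $0<\epsilon<1$, gives the ratio $O(k^{\epsilon-1})$ for $2^{k^\epsilon}$ iterations.

The bound is nearly tight. By the first two phases in the proof of [15, Theorem 1], the GSEMO-C generates $\emptyset$ and a best singleton in $O(n^2\log n)$ expected time. By submodularity, one of these has value at least $\mathrm{OPT}/k$.

### 5.2 From the Empty Set

Theorem 3 exploits the values of infeasible solutions, which Algorithm 1 ignores. The next result removes this difference between the two algorithms, leaving the population as the cause of the failure.

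**Theorem 4.** Let $k\le n/3$ with $k\to\infty$, and let $w=\lceil\sqrt k\ln k\rceil$. Suppose that the GSEMO-C starts from $\emptyset$ and discards all infeasible solutions. On $f(X)=a(1-b)+wb$, with probability $1-o(1)$, it finds no feasible solution of value greater than $w=O(\log k/\sqrt k)\cdot\mathrm{OPT}$ within $2^w$ iterations.

The reason is that any member can acquire $v^*$, whereas only the best few members can make progress on $A$. The two rates that Lemma 4 ties together thus differ by a factor of order $|P|$.

**Proof of Theorem 4.** As before, we may stop if a mutation flips at least $w/2$ bits. Until then, all complements are infeasible. With probability $1-O(1/k)$, the bit $v^*$ is flipped within $\lceil n\ln k\rceil$ iterations. Consider the iterations up to this flip or this deadline, whichever comes first.

In this period, a subset of $A$ can be replaced only by an equally large subset of $A$. Let $j$ be maximal such that $P$ contains subsets of $A$ of all sizes $0,\ldots,j$, and put $J=\lceil\sqrt{k\ln k}\rceil$. While $j<J$, it increases with probability at least $k/(2en|P|)$. Once $j\ge J$, we have $|P|>J$. Hence
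$$\mathbb E\sum_t\frac k{n|P_t|}\le2eJ+\frac{k\lceil n\ln k\rceil}{nJ}=O(J).$$

The largest size in $P$ increases only when a new best value is found. The members have distinct integer values. A member whose value is $i$ below the best must gain at least $i+1$ elements of $A$. Counting the expected number of flipped bits on this event, the largest size grows in expectation by at most
$$\frac1{|P|}\sum_{i\ge0}\frac{(k/n)^{i+1}}{(i+1)!}(i+2)=O\Big(\frac k{n|P|}\Big)$$
per iteration. Its total expected growth is thus $O(J)=o(w)$.

With probability $1-o(1)$, therefore, all members and the first offspring containing $v^*$ have size at most $w/2$. That offspring has value $w$. From then on, every offspring has $a<w$ and hence value at most $w$, and it is rejected if its size exceeds $w/2$. $\square$

## 6 Conclusion

We have compared the (1+1)-EA with the GSEMO-C on non-monotone submodular functions. Without constraints, the (1+1)-EA exceeds the ratio $1/3$ in expectation within $n$ iterations. With a size constraint, it keeps a constant expected ratio, while the GSEMO-C can be almost as poor as choosing the best single element. The population that yields $1-1/e$ for monotone functions can thus lose a factor of nearly $k$ when monotonicity is dropped.

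Several questions remain. We do not know the exact ratios of the (1+1)-EA, and we do not expect our constants to be tight. The separation is proved only under a size constraint, so it is open whether a typical run of the GSEMO-C also exceeds $1/3$ without constraints. Finally, Theorems 3 and 4 concern single runs and do not exclude success after polynomially many restarts.
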